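# CENTRALIZED DETECTION PERFORMANCE IN LONG TANDEMS WITH BOUNDED EXPECTED MESSAGE LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bayesian testing among finitely many equivalent distributions by a tree of $n$ sensors with conditionally i.i.d. observations, when each link is constrained in the expected length of its message. With 1-bit messages, the error probability of a tandem is known to decay sub-exponentially. We show that $O(\log(1/\epsilon))$ expected bits per link, regardless of $n$, bring a tandem within a factor $1+\epsilon$ of the centralized error probability. For a tree with $\ell$ leaves, at any sufficiently large fixed rate, the factor is $e^{O(\ell)}$. This is tight for continuous likelihood ratios, in which case the tandem is exponentially better than every parallel configuration of fixed rate. For two hypotheses, we characterize the sequences of trees that attain the Chernoff exponent at a finite rate and, assuming finite Kullback-Leibler divergences, the message costs that permit exponential decay in a tandem. Under a density and variance condition, we also show that the Neyman-Pearson exponent of a tandem of large rate $R$ falls short of the Stein exponent by $2^{-2R/3}$, up to factors polynomial in $R$.

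***Index Terms*—** Decentralized detection, tandem, tree network, variable-length coding, error exponent.

## 1. INTRODUCTION

Consider $n\ge2$ sensors placed at the nodes of a tree $T$ whose links point toward the root. Hypothesis $H_j$, $j=0,\dots,M-1$, has prior probability $\pi_j>0$, and under it the observations $X_v$ are i.i.d. with law $\mathbb P_j$. The input $U_v$ of sensor $v$ consists of $X_v$ and the messages of its immediate predecessors. The root outputs a decision, and every other sensor sends a nonempty binary string $Y_v=\gamma_v(U_v)$, of length $|Y_v|$. Sensors may randomize independently. A strategy has *rate* $R$ if
$$\mathbb E_j|Y_v|\le R\qquad\text{for every link and every hypothesis.}$$
The case $R=1$ is the classical model with 1-bit messages.

Let $P_e^*(T,R)$ be the infimum of the error probability over strategies of rate $R$. Let $P_c(n)$ be the error probability of the optimal centralized test, which sees all $n$ observations. A tandem is a tree with one leaf, and a parallel configuration is a tree with $n-1$ leaves.

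Conditions for the error probability of a long tandem to vanish were found in [1–3]. Tay, Tsitsiklis, and Win [4] proved that with 1-bit messages the decay is sub-exponential, whereas in a parallel configuration it is exponential [5]. Sub-exponential decay on regular trees is studied in [6]. For trees of bounded height, [7] shows that the parallel Neyman-Pearson exponent is attained when almost all nodes are leaves. These results concern fixed message alphabets, and they support the advice of [3] that a network should grow in parallel rather than in series. Constraints on expected communication have been studied for parallel networks with censoring [8], and for a fixed number of terminals that observe long blocks [9, 10]. In [9, 10], they give no advantage over fixed-length coding when the Type I error probability vanishes. We show that in a long tandem they remove almost the entire loss due to decentralization.

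We assume throughout that the $\mathbb P_j$ are distinct and equivalent (mutually absolutely continuous). With no further assumption, we prove that for $R\ge R_0$ and every tree with $\ell$ leaves,¹
$$P_e^*(T,R)\le \exp\big(2^{-cR}\ell\big)\,P_c(n).$$
If the likelihood ratios have continuous distributions, we also prove that $P_e^*(T,R)\ge c\,e^{g\ell}P_c(n)$, for some $g>0$ depending on $R$. The loss is then governed by the number of leaves, and the usual ranking of architectures is reversed. For example, in detecting a known signal in Gaussian noise, a tandem attains the Chernoff exponent at a finite rate, while a parallel configuration does not attain it at any finite rate.

Section 2 gives the strategy and the upper bound. Section 3 gives the lower bound and characterizes the optimal architectures. In Section 4, we determine which message costs force sub-exponential decay. Section 5 treats the Neyman-Pearson criterion, and Section 6 concludes.

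¹ The symbols $c$, $K$, $R_0$ denote positive constants that depend only on the $\mathbb P_j$ and $\pi_j$, unless a subscript indicates otherwise. The values of $c$ and $K$ may change from line to line. Logarithms are natural unless marked. Entropy, written $\mathsf H$, is in bits, and is infinite for a law that is not discrete.

## 2. CENTRALIZED PERFORMANCE AT A BOUNDED RATE

For data $W$ with density $f_j$ under $H_j$, let
$$B_{jk}(W,\lambda)=\int f_j^{1-\lambda}f_k^{\lambda},\qquad j\ne k,\quad 0\le\lambda\le1 .$$
This quantity is at most 1, multiplies over conditionally independent components, and does not decrease when $W$ is processed. For one observation $X$, let $L_{jk}=\log\frac{d\mathbb P_k}{d\mathbb P_j}(X)$ and $\Lambda_{jk}(\lambda)=\log B_{jk}(X,\lambda)$. The function $\Lambda_{jk}$ is continuous and strictly convex, and it vanishes at 0 and 1. Let $-C_{jk}$ be its minimum, attained at $\lambda_{jk}=1-\lambda_{kj}\in(0,1)$. We set
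$$C=\min_{j\ne k}C_{jk},\qquad \nu=\min_{j\neq k}\lambda_{jk},\qquad \varphi(m)=\frac{e^{-Cm}}{\sqrt{m+1}} .$$
Thus $C$ is the Chernoff exponent.

Our first lemma uses the tilting argument of [11] and the Berry-Esseen theorem [12]. That theorem concerns a sum of independent variables, with total variance $\sigma^2$ and with absolute third central moments adding up to $\mu_3$. It states that the distribution function of the standardized sum is uniformly within $K\mu_3/\sigma^3$ of the standard normal one.

**Lemma 1.** *Fix $j\ne k$.*

*(i) If $f_j,f_k$ are the densities of $m\ge0$ observations, then for all $x,y\ge0$,*
$$\int\min(xf_j,yf_k)\le K\varphi(m)\,x^{1-\lambda_{jk}}y^{\lambda_{jk}}.$$

*(ii) From $n$ observations, select disjoint groups of size $s$, containing at most $n/2$ observations in all. Let $W$ be obtained by replacing each group with a function of that group, possibly with independent randomization. Let $I=\{\lambda:\Lambda_{jk}(\lambda)\le -C_{jk}/2\}$. Then the densities of $W$ satisfy*
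$$\int\min(f_j,f_k)\ge c_s\,n^{-1/2}\min_{\lambda\in I}B_{jk}(W,\lambda).$$

*Proof.* Let $S=\log(f_k/f_j)$, and let $\mathbb Q$ have density proportional to $f_j^{1-\lambda}f_k^\lambda$. Under $\mathbb Q$, $S$ is a sum of independent terms, and for $x,y>0$,
$$\int\min(xf_j,yf_k)=x^{1-\lambda}y^\lambda B_{jk}(W,\lambda)\,\mathbb E_{\mathbb Q}\,h\big(S+\log(y/x)\big),\tag{1}$$
where $h(z)=\min(e^{-\lambda z},e^{(1-\lambda)z})$.

For (i), take $\lambda=\lambda_{jk}$, so that $h(z)\le e^{-\nu|z|}$. By the Berry-Esseen theorem, $S$ falls in any unit interval with $\mathbb Q$-probability at most $K/\sqrt{m+1}$. Summing over unit intervals gives the bound.

For (ii), let $\lambda$ minimize $B_{jk}(W,\cdot)$. Then
$$e^{n\Lambda_{jk}(\lambda)}\le B_{jk}(W,\lambda)\le B_{jk}(W,\lambda_{jk})\le e^{-nC_{jk}/2}.$$
Hence $\lambda$ lies in the compact set $I\subset(0,1)$, and $\mathbb E_{\mathbb Q}S=0$. For $\lambda\in I$, we have $x^{1-\lambda}y^\lambda|\log(y/x)|^3\le K(x+y)$. The normalizing constant of each component is at least $e^{-sC_{jk}}$, so each term of $S$ has absolute third moment at most $K_s$. At least $n/2$ terms come from unprocessed observations, and these have variance at least $c$.

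For a large enough constant $b$ depending on $s$, the Berry-Esseen theorem now gives $\mathbb Q(|S|\le b)\ge c_s/\sqrt n$ for all large $n$. Chebyshev's inequality covers the remaining $n$, after enlarging $b$. Since $h(z)\ge e^{-|z|}$, the claim follows from (1). □

For $x\in\mathbb R_+^M$, let $\mu(x)=\sum_jx_j-\max_jx_j$. For $p\in\mathbb R_+^M$, define
$$e_p(W)=\int\mu(p_0f_0,\dots,p_{M-1}f_{M-1}),\qquad \langle p\rangle=\sum_{j<k}p_j^{1-\lambda_{jk}}p_k^{\lambda_{jk}} .$$
Then $e_\pi(W)$ is the Bayes error based on $W$. The value $\mu(x)$ lies between the largest of the numbers $\min(x_j,x_k)$, $j<k$, and their sum. Writing $X^m$ for $m$ observations, Lemma 1 therefore gives
$$e_p(X^m)\le K_1\langle p\rangle\varphi(m),\qquad c\,\varphi(n)\le P_c(n)\le K\varphi(n).\tag{2}$$

The strategy exploits a gap between two speeds. Under $H_j$, the log-likelihood ratio of $H_k$ to $H_j$ falls at the speed of the Kullback-Leibler (KL) divergence. To preserve the error probability, it is enough to follow it down to a floor that recedes slightly faster than $C/\lambda_{jk}$, and this speed is strictly smaller. A statistic stopped at such a floor stays close to it, so it is cheap to describe. Reflecting barriers appear in Page's test [13] and in finite-memory tests [14]. Here the barrier moves, and its speed must lie in the gap.

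By strict convexity, $\Lambda_{jk}(\theta)/\theta$ is strictly increasing in $\theta$, and it is at most $-C/\lambda_{jk}$ at $\theta=\lambda_{jk}$. We can therefore fix $\kappa>0$ such that the numbers
$$b_{jk}=C/\lambda_{jk}+\kappa,\qquad a_{jk}=b_{jk}+\kappa$$
satisfy $\Lambda_{jk}(\theta)+\theta a_{jk}<0$ for all $\theta\in(0,\nu/2]$ and $j\ne k$. Let $\bar a=\max a_{jk}=C/\nu+2\kappa$. Fix $\theta\in(0,\nu/2]$ with $\theta\bar a\le(1-\theta)C$, and let
$$\rho=\max_{j\ne k}e^{\Lambda_{jk}(\theta)+\theta a_{jk}}<1 .$$
The strategy has one parameter $\delta>0$, subject to $3M\delta^\theta\le1-\rho$. In particular, $\delta<1/2$.

Let $s=s_v$ be the number of sensors in the subtree rooted at $v$, and let $f_j$ be the densities of $U_v$. The root makes the Bayes decision. Every other sensor acts as follows.

1. It finds the smallest index $i$ that maximizes $f_i(U_v)$, and sets $r_k=f_k(U_v)/f_i(U_v)\in(0,1]$.
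2. It is *confident* if $r_k\le\delta e^{-b_{ik}s}$ for all $k\ne i$. It sets $\eta_k=\delta e^{-a_{ik}s}$ if it is confident, and $\eta_k=\delta e^{-\bar as}$ otherwise.
3. It sends $i$, a bit indicating whether it is confident, and the integers $\lceil r_k/\eta_k\rceil$, $k\ne i$. An integer $N$ is sent in the prefix-free code of [15], which uses at most $1+2\log_2N$ bits.

The message determines a vector $\hat r$, with $\hat r_i=1$ and $\hat r_k=\eta_k\lceil r_k/\eta_k\rceil$. We have $r_k\le\hat r_k\le r_k+\eta_k$ for $k\neq i$. If the sensor is confident, then
$$\hat r_k\le2\delta e^{-b_{ik}s}\le1,\qquad k\ne i.\tag{3}$$

Let $F:\mathbb R_+^M\to\mathbb R_+$ be nondecreasing in each coordinate and homogeneous of degree one. For data $W$ with densities $f_j$, write $F[W]=\int F(f_0,\dots,f_{M-1})$. A message $y$ that carries index $i$ satisfies $\mathbb P_k(Y_v=y)\le\hat r_k\,\mathbb P_i(Y_v=y)$. Hence, if $A_i$ is the event that index $i$ is sent,
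$$F[Y_v]-F[U_v]\le\sum_i\mathbb E_i\big[\mathbf 1_{A_i}\big(F(\hat r)-F(r)\big)\big].\tag{4}$$
We apply (4) once to bound the rate and once to bound the error.

**Lemma 2.** *On any tree, this strategy has rate at most $K\log(1/\delta)$. On a tandem, every sensor with $s_v\ge K\log(1/\delta)$ satisfies $\mathbb E_j|Y_v|\le K$ for all $j$.*

*Proof.* Take $F(x)=x_j^{1-\theta}x_k^\theta$. We claim that $F(\hat r)-F(r)\le3\delta^\theta e^{-\theta a_{jk}s}$. There are three cases.

- If the sensor is not confident, subadditivity of $x^\theta$ and $x^{1-\theta}$ bounds the difference by $3(\delta e^{-\bar as})^\theta$.
- If it is confident and $i=j$, the difference is at most $\eta_k^\theta$.
- If it is confident and $i\ne j$, then (3) gives $F(\hat r)\le(2\delta e^{-Cs})^{1-\theta}\le2\delta^\theta e^{-\theta\bar as}$.

For $W=U_v$ or $W=Y_v$, let $u(W)=\max_{j\ne k}e^{\theta a_{jk}s_v}B_{jk}(W,\theta)$. By (4) and conditional independence,
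$$u(Y_v)\le u(U_v)+3M\delta^\theta,\qquad u(U_v)\le\rho\prod_{v'\to v}u(Y_{v'}).\tag{5}$$
Induction from the leaves gives $u(U_v)\le\rho$ and $u(Y_v)\le1$.

Now fix $j$, and let
$$V=\max_{k\ne j}\frac{e^{a_{jk}s}f_k(U_v)}{\delta f_j(U_v)},\qquad\text{so that}\qquad \mathbb E_jV^\theta\le M\delta^{-\theta}u(U_v).$$
If $V\le e^{\kappa s}$, then $i=j$, the sensor is confident, and each integer sent is at most $1+V$. Otherwise, each integer is at most $1+e^{\bar as}/\delta\le1+V^{\bar a/\kappa}/\delta$. The inequalities of Jensen and Markov yield
$$\mathbb E_j|Y_v|\le K\Big(1+\log\big(1+\mathbb E_jV^\theta\big)+\log(1/\delta)\min\big\{1,\,e^{-\kappa\theta s}\,\mathbb E_jV^\theta\big\}\Big).\tag{6}$$
This proves the first claim.

On a tandem, (5) gives $u(U_v)\le\rho^s+3M\delta^\theta/(1-\rho)$. Once $s\ge K\log(1/\delta)$, both $\mathbb E_jV^\theta$ and $e^{-\kappa\theta s}\log(1/\delta)$ are bounded by constants, and (6) gives the second claim. □

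Let $\Gamma(Z)$ be the least number such that $e_p(Z)\le\Gamma(Z)\langle p\rangle$ for all $p\in\mathbb R_+^M$.

**Lemma 3.** *If $Z$ is independent of $U_v$ under every hypothesis, then for all $p$,*
$$e_p(Y_v,Z)-e_p(U_v,Z)\le4M\delta^\nu e^{-(C+\nu\kappa)s_v}\,\Gamma(Z)\langle p\rangle .$$

*Proof.* Apply (4) with $F(x)=e_{px}(Z)$, where $px$ is the coordinatewise product. Then $F[U_v]=e_p(U_v,Z)$ and $F[Y_v]=e_p(Y_v,Z)$.

Suppose that the sensor is confident. By (3), for all $j\ne k$,
$$\hat r_j^{1-\lambda_{jk}}\hat r_k^{\lambda_{jk}}\le2\delta^\nu e^{-(C+\nu\kappa)s}.$$
For $j=i$, this uses $\lambda_{ik}b_{ik}\ge C+\nu\kappa$, and the case $k=i$ is symmetric. For $j,k\ne i$, it uses $b_{ij},b_{ik}\ge C+\kappa$. Hence $F(\hat r)\le2\delta^\nu e^{-(C+\nu\kappa)s}\Gamma(Z)\langle p\rangle$.

Suppose that the sensor is not confident, and let $\eta=\delta e^{-\bar as}$. As a function of $x_j$, $\mu(x)$ equals a constant plus $\min(x_j,\max_{k\ne j}x_k)$. Raising $x_j$ by $t$ therefore raises $\mu$ by at most $\sum_{k\ne j}\min(t,x_k)$. We pass from $r$ to $\hat r$ one coordinate at a time, and all coordinates remain at most 2. If $g_j$ are the densities of $Z$, then
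$$F(\hat r)-F(r)\le\sum_{j\ne k}\int\min(\eta p_jg_j,\,2p_kg_k)\le4\eta^\nu\,\Gamma(Z)\langle p\rangle .$$
The last step applies the definition of $\Gamma$ to vectors with two nonzero entries. Since $\nu\bar a\ge C+\nu\kappa$, the lemma follows. □

We can now prove the main result.

**Proposition 1.** *Let $\mathbb P_0,\dots,\mathbb P_{M-1}$ be distinct and equivalent. There are constants $R_0$ and $c>0$ with the following properties.*

*(i) For every $R\ge R_0$ and every tree $T$ with $n$ sensors and $\ell$ leaves,*
$$P_e^*(T,R)\le\exp\big(2^{-cR}\ell\big)\,P_c(n).$$

*(ii) There are tandem strategies with error probability $(1+o(1))P_c(n)$ whose expected message length, averaged over the links, is at most $R_0$ under every hypothesis for all large $n$.*

*Proof.* Call $W$ a *frontier* if it consists of the messages of some sensors with disjoint subtrees, together with the observations of some sensors outside those subtrees. Let $\mathcal D(W)$ be the union of the subtrees. The size of $W$ is $|\mathcal D(W)|$ plus the number of its unprocessed observations. Define
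$$\epsilon_s=4M\delta^\nu\sqrt{s+1}\,e^{-\nu\kappa s},\qquad \Pi(W)=\prod_{v\in\mathcal D(W)}(1+\epsilon_{s_v}).$$
We show, by induction on $|\mathcal D(W)|$, that every frontier of size $m$ satisfies
$$e_p(W)\le e_p(X^m)+K_1\langle p\rangle\varphi(m)\big(\Pi(W)-1\big)\quad\text{for all }p.\tag{7}$$

This is clear when $\mathcal D(W)$ is empty. Otherwise, write $W=(Y_v,Z)$, $W'=(U_v,Z)$, and $s=s_v$. Both $W'$ and $Z$ are frontiers, and $\mathcal D(Z)\subseteq\mathcal D(W')=\mathcal D(W)\setminus\{v\}$. The induction hypothesis for $Z$, together with (2), gives
$$\Gamma(Z)\le K_1\varphi(m-s)\Pi(W')\le K_1e^{Cs}\sqrt{s+1}\,\varphi(m)\Pi(W'),$$
where we used $m+1\le(m-s+1)(s+1)$. By Lemma 3,
$$e_p(W)\le e_p(W')+K_1\langle p\rangle\varphi(m)\,\epsilon_s\Pi(W').$$
The induction hypothesis for $W'$ now gives (7).

Apply (7) to the input of the root, with $p=\pi$. Let $N_s$ be the number of sensors with $s_v=s$. Using (2) and the inequality $1+K(e^x-1)\le e^{Kx}$, valid for $K\ge1$, we find that the error probability $P_e$ of the strategy satisfies
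$$\log\frac{P_e}{P_c(n)}\le K\sum_{s\ge1}N_s\epsilon_s .\tag{8}$$
Distinct subtrees of equal size are disjoint, and each contains a leaf. Thus $N_s\le\ell$, and the right side of (8) is at most $K\delta^\nu\ell$.

For (i), take $\delta=e^{-R/K}$, with $K$ as in Lemma 2. For (ii), take $\delta=1/n$. By Lemma 2, the expected total length of the messages is then at most $Kn+K\log^2n$. □

The messages of this strategy are prefix-free. A network that runs many independent tests can therefore concatenate them. By the law of large numbers, a link with any fixed capacity above $R$ bits per test then overflows with vanishing probability.

## 3. TIGHTNESS

We now show that the dependence on the number of leaves cannot be improved in general. A positive integer variable of mean at most $R$ has entropy at most $\log_2(eR)$. Hence a message of expected length at most $R$ satisfies
$$\mathsf H(Y)\le\mathbb E|Y|+\mathsf H(|Y|)\le R+\log_2(eR).\tag{9}$$

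**Proposition 2.** *Let $j,k$ satisfy $C_{jk}=C$. Suppose that, under $\mathbb P_j$ or under $\mathbb P_k$, the sum of $s$ independent copies of $L_{jk}$ has entropy greater than $R+\log_2(eR)$. Then there is $g>0$, depending on $s$ and $R$, such that for every tree,*
$$P_e^*(T,R)\ge c_s\,e^{g\lfloor N_s/2\rfloor}P_c(n).$$
*In particular, if $L_{jk}$ is not discrete, this holds for every $R$ with $s=1$ and $N_1=\ell$. If $L_{jk}$ has a bounded density under $\mathbb P_j$, then for $s=1$ we can take $g=c\,16^{-R}$.*

*Proof.* Consider a subtree of size $s$ that sends a message $Y$. Let $S$ and $\hat S$ be the log-likelihood ratios, of $H_k$ to $H_j$, of its observations and of $Y$. Since $e^{\hat S}=\mathbb E_j[e^S\mid Y]$, we have
$$B_{jk}(Y,\lambda)=\mathbb E_je^{\lambda\hat S}=\mathbb E_je^{S-(1-\lambda)\hat S}.$$
Averaging the last two expressions with weights $1-\lambda$ and $\lambda$ gives
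$$B_{jk}(Y,\lambda)-e^{s\Lambda_{jk}(\lambda)}=\mathbb E_j\big[e^{\lambda S}\psi(\hat S-S)\big],$$
where $\psi(x)=(1-\lambda)e^{\lambda x}+\lambda e^{-(1-\lambda)x}-1$. Here $\psi(0)=\psi'(0)=0$, and $\psi''\ge c$ for $\lambda$ in the set $I$ of Lemma 1. Therefore, for $\lambda\in I$,
$$B_{jk}(Y,\lambda)\ge e^{s\Lambda_{jk}(\lambda)}\big(1+c\,d(Y)\big),\qquad d(Y)=\mathbb E_j\big[\min(1,e^S)(\hat S-S)^2\big].\tag{10}$$

We claim that $d(Y)$ is bounded away from zero over messages of rate $R$. Otherwise, along some sequence of messages, $\hat S\to S$ in probability under $\mathbb P_j$, and by equivalence also under $\mathbb P_k$. The entropy of $S$ is the supremum of its entropies on finite partitions into intervals whose endpoints are not atoms of $S$. On each such partition, the law of $\hat S$ converges to that of $S$. Since $\hat S$ is a function of $Y$, (9) gives $\mathsf H(S)\le R+\log_2(eR)$ under both hypotheses, a contradiction. Thus $1+c\,d(Y)\ge e^g$ for some $g>0$.

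Select $\lfloor N_s/2\rfloor$ subtrees of size $s$. They are disjoint and contain at most $n/2$ sensors. Let $W$ consist of their messages and all the other observations. The final decision is a randomized function of $W$. By (10),
$$B_{jk}(W,\lambda)\ge e^{-nC+g\lfloor N_s/2\rfloor},\qquad\lambda\in I.$$
Lemma 1(ii) and (2) give the stated bound.

Finally, suppose that $s=1$ and the density is bounded. With $\mathbb P_j$-probability at least $1/2$, we have $|Y|\le2R$, and then $\hat S$ lies in a fixed set of at most $2\cdot4^R$ points. For small $c$, the probability that $S$ is within $c\,4^{-R}$ of this set is at most $1/4$. Also, $\mathbb P_j(S<-K)\le1/8$ for large $K$. Hence $d(Y)\ge c\,16^{-R}$. □

For two hypotheses, the upper and lower bounds together identify the optimal architectures for every pair of equivalent distributions. From now on, $M=2$ and $L=L_{01}$. We say that a sequence of trees $T_n$, with $n$ sensors, *attains the Chernoff exponent* if $\frac1n\log P_e^*(T_n,R)\to-C$ for some finite $R$.

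**Proposition 3.** *(i) If $L$ has infinite entropy under at least one hypothesis, then $T_n$ attains the Chernoff exponent if and only if it has $o(n)$ leaves.*

*(ii) If $L$ has finite entropy under both hypotheses, then $T_n$ attains the Chernoff exponent if and only if $N_s(T_n)=o(n)$ for all but finitely many $s$.*

*Proof.* Part (i) follows from Propositions 1 and 2.

For (ii), recall that the largest atom of a sum of $s$ i.i.d. nonconstant variables tends to zero as $s\to\infty$ [12]. For any $R$, Proposition 2 therefore applies to all large $s$. This proves necessity.

Conversely, suppose that $N_s=o(n)$ for each $s>s_0$. Let every sensor with $s_v\le s_0$ send the exact log-likelihood ratio of its subtree. A Shannon code for the mixture of its two laws has bounded expected length under both hypotheses. Let the other sensors follow Section 2, with a fixed $\delta$. An exact message has $F[Y_v]=F[U_v]$. Hence Lemma 2 still applies to the other sensors, and (8) holds with the sum restricted to $s>s_0$. That sum is $o(n)$ by dominated convergence. □

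Thus the tandem always attains the Chernoff exponent, the parallel configuration attains it only in case (ii), and the balanced binary tree never does.

## 4. THE BOUNDARY OF EXPONENTIAL DECAY

The strategy of Section 2 occasionally sends long messages. To see how heavily such messages can be penalized, let the messages $Y_t$ of a tandem be positive integers, and let symbol $y$ have cost $w(y)\in[0,\infty]$, where $w$ is nondecreasing. A strategy has *budget* $R$ if $\mathbb E_jw(Y_t)\le R$ for every link and hypothesis. Message length corresponds to $w(y)=\lfloor\log_2(y+1)\rfloor$, and the model of [4] to $w(y)=\infty$ for $y>2$.

In this section, we assume that both KL divergences are finite. We set $Y_0=1$, let $Y_n$ be the decision, and write $\hat L_t$ for the log-likelihood ratio of $Y_t$.

**Lemma 4.** *Let $\pi_*=\min(\pi_0,\pi_1)$. For every tandem strategy with error probability $P_e$, every integer $k\ge1$, and every $h>\log4$,*
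$$(h-\log4)\Big(\log\frac{\pi_*}{P_e}-h\Big)\le K\sum_{t=0}^{n-1}\big(k+e^h\,\mathbb P_0(Y_t>k)\big).$$

*Proof.* Let
$$G_t(x)=\sum_y\min\big(\mathbb P_0(Y_t=y),\,e^x\mathbb P_1(Y_t=y)\big)=\mathbb E_0\min(1,e^{\hat L_t+x}).$$
Define $\omega$ by $\mathbb E_0\min(1,e^{z+L})=\min(1,e^z)(1-\omega(z))$. Explicitly,
$$\omega(z)=\mathbb E_0(1-e^{z+L})^+\ \ (z\ge0),\qquad \omega(z)=\mathbb E_1(1-e^{-z-L})^+\ \ (z<0).$$
Hence $0\le\omega\le\tau$, where $\tau<1$ is the total variation distance between $\mathbb P_0$ and $\mathbb P_1$. Also, $\int\omega\le\mathbb E_0|L|+\mathbb E_1|L|<\infty$.

Since $Y_{t+1}$ is obtained by processing $(Y_t,X_{t+1})$, we have $G_{t+1}\ge G_t-J_t$, where
$$J_t(x)=\mathbb E_0\big[\min(1,e^{\hat L_t+x})\,\omega(\hat L_t+x)\big]\le\tau G_t(x).$$
Using $-\log(1-z)\le z/(1-\tau)$ on $[0,\tau]$, we obtain
$$\log\frac{G_t(x)+e^{-h}}{G_{t+1}(x)+e^{-h}}\le\frac{1}{1-\tau}\sum_y\min\big(1,e^h\mathbb P_0(Y_t=y)\big)\,\omega\big(\hat L_t(y)+x\big).$$
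The integral of the right side over $x$ is at most $K(k+e^h\mathbb P_0(Y_t>k))$.

Let $x_0=\log(\pi_*/P_e)-h$, which we may assume is positive. On $[0,x_0]$, we have $G_0=1$ and $G_n(x)\le e^xP_e/\pi_*\le e^{-h}$. There, the sum over $t$ of the left sides is at least $h-\log4$. Integrating over $[0,x_0]$ proves the lemma. □

**Proposition 4.** *Suppose that both KL divergences are finite.*

*(i) If $w(y)\le e^{\beta y}$ for some $\beta$ and all $y$, then exponential decay of the error probability is attainable in a tandem with a finite budget.*

*(ii) Otherwise, every sequence of tandem strategies with a fixed finite budget satisfies $\frac1n\log P_e\to0$.*

*Proof.* For (ii), we have $\mathbb P_0(Y_t>k)\le R/w(k+1)$. If $w(k+1)=\infty$ for some $k$, divide the inequality of Lemma 4 by $n$, let $n\to\infty$, and then let $h\to\infty$. If $w$ is finite, take $h=\log w(k+1)$, for large $k$, to get
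$$\limsup_{n\to\infty}\frac1n\log\frac1{P_e}\le\frac{K(k+R)}{\log w(k+1)-\log4}.$$
The right side tends to zero along a sequence of values of $k$.

For (i), we begin with a test based on runs, as in [1, 2]. Choose a set $A$ with $p=\mathbb P_0(A)<q=\mathbb P_1(A)$. A block consists of $\lceil(pq)^{-b/2}\rceil$ groups of $b$ consecutive sensors. It votes $+1$ if all the observations of some group lie in $A$, and $-1$ otherwise. Three internal states suffice to compute the vote. For any $\eta>0$, both error probabilities of the vote are at most $\eta$ when $b$ is large.

Let $V_m$ be the vote of block $m$. Set $Z_0=0$, and let $Z_m$ be $Z_{m-1}+2V_m$ truncated to $[-m,m]$. Each sensor sends its internal state, the sign of the latest $Z_m$, and $d=m-|Z_m|$. These can be encoded in a symbol $y\le6(d+1)$.

The variable $W_m=m-Z_m\ge d$ satisfies $W_m\le(W_{m-1}+1-2V_m)^+$. Take $\alpha=\max(6\beta,2)$, and choose $\eta$ so that $e^{-\alpha}+\eta e^{3\alpha}\le1/2$. By induction,
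$$\mathbb E_1e^{\alpha W_m}\le1+\tfrac12\mathbb E_1e^{\alpha W_{m-1}}\le2 .$$
Under $H_1$, the expected cost is thus at most $2e^\alpha$, and $\mathbb P_1(Z_m\le0)\le2e^{-\alpha m}$. The argument under $H_0$ is symmetric, and the number of blocks is linear in $n$. □

Part (ii) includes every fixed finite alphabet, the case conjectured in [4], when the divergences are finite. Lemma 4 also shows that some threshold $R_0>1$ is needed in Proposition 1. Indeed, taking $k=2$ and $e^h=1/(R-1)$ shows that the exponent of a tandem of rate $R$ tends to zero as $R\downarrow1$.

## 5. THE NEYMAN-PEARSON CRITERION

We return to the constraint on expected length. Let $E(R)$ be the supremum of $\liminf_n-\frac1n\log\mathbb P_1(Y_n=0)$ over sequences of tandem strategies of rate $R$ with $\mathbb P_0(Y_n=1)\to0$. The centralized value is the Stein exponent $D=-\mathbb E_0L$. To approach it, the floor must recede almost as fast as the statistic falls, so the gap exploited in Section 2 closes.

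We use two standard facts. First, if $\xi_1,\xi_2,\dots$ are i.i.d. with negative mean and finite variance, then the recursion $W_t=(W_{t-1}+\xi_t)^+$, $W_0=0$, satisfies $\mathbb EW_t\le\operatorname{Var}(\xi_1)/(2|\mathbb E\xi_1|)$ [16]. Second, a sum of $m$ i.i.d. variables with a bounded density and finite variance has density $O(m^{-1/2})$, uniformly on the line [12]. Our converse adds up entropy over several scales, in the spirit of the lower bound for the coin problem in [17].

**Proposition 5.** *Suppose that under $\mathbb P_0$, $L$ has a bounded density and finite variance. Then, for all large $R$,*
$$R^{-K}\,2^{-2R/3}\le D-E(R)\le K\,2^{-2R/3}.$$

*Proof.* Let $L_t$ be the log-likelihood ratio of $X_t$.

*Upper bound.* Fix a small $\delta>0$, and let $a=D-\delta^2$. Sensor $t$ rounds $L_t+a$ at random to an adjacent multiple $\xi_t$ of $\delta$, in such a way that $\mathbb E[e^{-\xi_t}\mid X_t]=e^{-L_t-a}$. Hoeffding's lemma gives $\mathbb E[\xi_t\mid X_t]\le L_t+a+\delta^2/8$, so $\mathbb E_0\xi_t\le-7\delta^2/8$. Also,
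$$\mathbb E_1e^{a-\xi_t}=1,\qquad \mathbb E_1e^{(a-\xi_t)/2}\le\mathbb E_1e^{-L/2}<1 .$$

Let $b_t=\delta\lceil at/\delta\rceil$, $W_0=0$, and $W_t=\min\{b_t,(W_{t-1}+\xi_t)^+\}$. Sensor $t$ describes $W_t$ by naming the nearer end of $[0,b_t]$ and the distance $\delta d$ from that end. This takes at most $\log_2(2d+3)$ bits.

By the first fact above, $\mathbb E_0W_t\le K/\delta^2$. The variable $V_t=(at-W_t)^+$ satisfies $V_t\le(V_{t-1}+a-\xi_t)^+$. Hence $\mathbb E_1e^{V_t/2}\le K$ and $\mathbb E_1e^{V_t}\le t+1$. Thus $\mathbb E_jd\le K/\delta^3$ under both hypotheses, and the rate is at most $\log_2(K/\delta^3)$.

The root declares $H_1$ if $W_n>\sqrt n$. The Type I error probability tends to zero by Markov's inequality, and the Type II error probability is at most $(n+1)e^{-an+\sqrt n}$. Taking $\delta^3=K2^{-R}$ proves the upper bound.

*Lower bound.* All expectations and entropies are now taken under $H_0$. Suppose that strategies of rate $R$ have exponent greater than $D-4^{-q}$, for an integer $q\ge2$. Let $D_t=-\mathbb E\hat L_t$ and $g_t=D_{t-1}+D-D_t$. By the data processing inequality, $g_t\ge0$. Since $D_n\ge-\mathbb P_0(Y_n=0)\log\mathbb P_1(Y_n=0)-\log2$, for large $n$ we have
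$$\sum_{t=1}^ng_t=nD-D_n\le4^{-q}n.\tag{11}$$

Write $\mathsf H_u(V)=\mathsf H(\lfloor2^{-u}V\rfloor)$. An integer variable $N$ has $\mathsf H(N)\le K+\log_2(1+\mathbb E|N|)$, so
$$|\mathsf H_u(V)-\mathsf H_u(V')|\le K+\log_2\big(1+2^{-u}\mathbb E|V-V'|\big).\tag{12}$$

Fix integers $u<u'$ with $0\le u'\le q+\min(u,u/2)$, and let $m=4^{u'}$. For $t\ge m$, define
$$V=\hat L_{t-m}+\sum_{i=t-m+1}^tL_i,\qquad \Delta=V-\hat L_t,\qquad G=\sum_{i=t-m+1}^tg_i .$$
The variable $V$ is the log-likelihood ratio of data from which $Y_t$ is computed. Hence $\mathbb Ee^\Delta=1$, and $\mathbb E\Delta=-G$. Since $e^x-1-x\ge\min(|x|,x^2)/3$, it follows that $\mathbb E|\Delta|\le3G+\sqrt{3G}$.

Given $\hat L_{t-m}$, the variable $V$ has density at most $K2^{-u'}$ and standard deviation at most $K2^{u'}$. Its conditional entropy is therefore at least $u'-u-K$ at scale $2^u$, and at most $K$ at scale $2^{u'}$. The two partitions are nested, so
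$$\mathsf H_u(V)-\mathsf H_{u'}(V)\ge\mathsf H\big(\lfloor2^{-u}V\rfloor\ \big|\ \lfloor2^{-u'}V\rfloor,\hat L_{t-m}\big)\ge u'-u-K .$$
Applying (12) at both scales gives
$$\mathsf H_u(\hat L_t)-\mathsf H_{u'}(\hat L_t)\ge u'-u-K-2\log_2\big(1+2^{-u}(3G+\sqrt{3G})\big).\tag{13}$$
By (11), for large $n$, the average of $G$ over $n/2\le t<n$ is at most $3\cdot4^{u'-q}$. Our condition on $u'$ ensures that $4^{u'-q}$ and $2^{u'-q}$ are both at most $2^u$. By Jensen's inequality, the average of the left side of (13) is at least $u'-u-K$.

Apply this to consecutive terms of the sequence $u_0=-q$, $u_1=0$, and $u_{i+1}=q+\lfloor u_i/2\rfloor$ for $i\ge1$. The sequence reaches $2q-1$ in at most $\log_2q+3$ steps. Summing over these steps, and using $\mathsf H_{u_0}(\hat L_t)\le\mathsf H(Y_t)$ and (9), we obtain
$$3q-K\log q\le R+\log_2(eR).$$
For a large constant $K'$ and all large $R$, this fails at $q=\lceil R/3+K'\log R\rceil$. Hence $D-E(R)\ge4^{-q}$ for that value of $q$. □

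If also $\mathbb E_1|L|<\infty$, a parallel configuration can send the $\xi_t$ themselves at rate $\log_2(K/\delta)$, and so comes within $O(2^{-2R})$ of the Stein exponent. Under these assumptions, at any large rate, the Bayesian criterion favors the tandem and the Neyman-Pearson criterion favors the parallel configuration.

## 6. CONCLUSION

We have shown that a bounded expected message length is enough for a tandem of any length to come within a constant factor of the centralized Bayes error, for any finite set of equivalent distributions. The factor tends to 1 exponentially fast in the rate. For continuous likelihood ratios and large rates, the loss of a general tree is exponential in its number of leaves. For two hypotheses with finite divergences, the sub-exponential decay found in [4] is unavoidable at every finite budget exactly when the cost of a symbol is not bounded by an exponential in its index.

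Our constants are not optimized, and we do not know the smallest rate at which a tandem attains the Chernoff exponent, even for Bernoulli observations. We have also assumed noiseless links and a tree topology. It would be interesting to know what replaces the number of leaves in a general acyclic network, where one message may be heard by several sensors.

## 7. REFERENCES

[1] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, no. 3, pp. 828–835, 1969.

[2] J. Koplowitz, "Necessary and sufficient memory size for m-hypothesis testing," *IEEE Trans. Inform. Theory*, vol. 21, no. 1, pp. 44–46, 1975.

[3] J. D. Papastavrou and M. Athans, "Distributed detection by a large team of sensors in tandem," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 28, no. 3, pp. 639–653, 1992.

[4] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inform. Theory*, vol. 54, no. 10, pp. 4767–4771, 2008.

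[5] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control, Signals, Syst.*, vol. 1, pp. 167–182, 1988.

[6] Y. Kanoria and A. Montanari, "Subexponential convergence for information aggregation on regular trees," arXiv:1104.2939, 2011.

[7] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Data fusion trees for detection: Does architecture matter?" *IEEE Trans. Inform. Theory*, vol. 54, no. 9, pp. 4155–4168, 2008.

[8] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Asymptotic performance of a censoring sensor network," *IEEE Trans. Inform. Theory*, vol. 53, no. 11, pp. 4191–4209, 2007.

[9] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing with variable-length coding," *IEEE J. Sel. Areas Inform. Theory*, vol. 1, no. 3, pp. 681–694, 2020.

[10] M. Hamad, M. Wigger, and M. Sarkiss, "Multi-hop network with multiple decision centers under expected-rate constraints," arXiv:2208.14243, 2022.

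[11] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, no. 4, pp. 1015–1027, 1960.

[12] V. V. Petrov, *Sums of Independent Random Variables*. Berlin: Springer-Verlag, 1975.

[13] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[14] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, no. 3, pp. 765–782, 1970.

[15] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inform. Theory*, vol. 21, no. 2, pp. 194–203, 1975.

[16] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.

[17] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. IEEE Symp. Foundations of Computer Science*, 2020.
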